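# Risk-sensitive Actor-Critic with Iterative Spectral Risk Measures Optimizes Twice the Risk Premium

Claude

*Autonomous unpublished manuscript*

## Abstract

Many risk-sensitive algorithms in Distributional Reinforcement Learning (DRL) apply a fixed risk measure $\rho$ to the return distribution at every state. This iterative rule is known to optimize neither the static nor the dynamic risk of the return. We identify what it optimizes at long horizons. In every uniformly mixing MDP with nondegenerate noise, and for every Spectral Risk Measure (SRM) with a bounded spectrum, it performs approximate policy improvement on $2\rho(G)-\mathbb E[G]$, the static objective with its risk premium doubled. In smooth continuous-action problems, the doubling cancels the benefit of risk sensitivity. As the discount factor tends to one, every iterative policy has the same static risk value as the risk-neutral policy, and it gives up four times as much expected return as the stationary policy that prices risk correctly. Averaging the risk measure with the expectation removes the doubling without extending the state space. All error bounds are independent of the numbers of states and actions.

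## 1 Introduction

A distributional critic makes it easy to build a risk-sensitive agent: one ranks actions by a risk measure of their returns. This rule is used online by IQN and DSAC (Dabney et al., 2018; Ma et al., 2020) and offline by ORAAC and CODAC (Urpí et al., 2021; Ma et al., 2021).

Moghimi and Ku (2025) call this the *iterative* use of a risk measure. They replace it by an actor-critic method for static SRMs on an extended state space. In their trading experiment, iterative policies are more conservative than static policies trained with the same spectrum, and they suggest that long horizons make iterative policies overly cautious.

This raises three questions. Which objective, if any, does the iterative rule pursue? How large is its excess caution? Can it be corrected on the original state space?

The answers involve a universal factor of two. A decision at time $t$ enters the mean return with weight $\gamma^t$ and its variance with weight $\gamma^{2t}$. The iterative rule treats each decision as if $t=0$, where the ratio of these weights is one. A stationary policy repeats the decision at all times, so the relevant ratio is
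$$\frac{\sum_t\gamma^{2t}}{\sum_t\gamma^t}=\frac1{1+\gamma}\approx\frac12 .$$

A central limit theorem cannot turn this observation into a proof. Gaussian approximation determines a risk value up to an error of order one, while the effect of risk on the comparison of two actions is only of order $\sqrt{1-\gamma}$. We show that the approximation errors of the two actions cancel to a finer order.

Our contributions are the following:

- We derive a uniform expansion of the iterative critic. It holds for nonsmooth spectra such as CVaR and for discrete rewards (Theorem 4.1).
- We prove a performance difference theorem that links the iterative rule to $2\rho-\mathbb E$. It yields guarantees for iterative policy iteration and a correction of its objective (Theorem 4.2 and Corollary 4.3).
- For smooth continuous-action problems, we compute the static value of every iterative policy under every bounded spectrum, up to a vanishing error (Theorem 4.4).

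## 2 Related Work

### 2.1 Risk-sensitive Online and Offline RL

Lim and Malik (2022) show that iterative CVaR need not optimize static or dynamic CVaR. Marthe et al. (2023) prove that, in finite-horizon problems, greedy distributional planning is exact for a continuous criterion only if that criterion is equivalent to a linear or exponential utility. These are the closest earlier results. They rule out exact optimality, but give neither a replacement objective nor the size of the discrepancy.

Static risk can be optimized on an extended state space (Bäuerle and Glauner, 2021; Moghimi and Ku, 2025; Moghimi et al., 2026). Dynamic risk measures (Ruszczyński, 2010) nest a risk mapping at each step. The iterative rule differs from both, since it propagates full return distributions on the original states. Its fixed points are consistent plans in the sense of Strotz (1955).

### 2.2 Discounted Returns

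The $\gamma^2$-discounted variance recursion is due to Sobel (1982). Chung and Sobel (1987) use the decay of effective risk aversion with $\gamma^t$ under exponential utility. The observation that background risk weakens aversion to small gambles appears in Barberis et al. (2006). Theorem 4.2 is modeled on the performance difference lemma of Kakade and Langford (2002).

Gerber (1971) and Blanchet and Glynn (2018) develop Gaussian approximations of discounted sums. Our Fourier analysis follows the operator method of Nagaev (1957), in the sequential form used by Dolgopyat and Hafouta (2023). We prove the estimates that we need, because they must control differences between controlled returns without a non-lattice assumption.

## 3 Preliminary Studies

The MDP has standard Borel state and action spaces $\mathcal X,\mathcal A$, an initial distribution $\xi_0$, and a kernel giving the joint law of $(R,X')\in[0,1]\times\mathcal X$. We write
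$$\delta=1-\gamma,\qquad \ell=\log(1/\delta).$$
A Markov policy is a sequence of decision rules $\pi_t(\cdot\mid x)$. It is stationary if the rule does not depend on $t$.

Let $G^\pi=\sum_t\gamma^tR_t$ be the return from $\xi_0$, with mean $M_\pi$ and standard deviation $\sigma_\pi$. Let $d^\pi=\delta\sum_t\gamma^t\operatorname{Law}(X_t)$. For stationary $\pi$, the returns $G^\pi(x)$ and $G^\pi(x,a)$ have means $V^\pi(x)$ and $Q^\pi(x,a)$, and variances $U^\pi(x)$ and $U^\pi(x,a)$. The advantage is $A^\pi=Q^\pi-V^\pi$.

### 3.1 Spectral Risk Measure

A spectrum is a bounded, non-increasing, left-continuous function $\phi:[0,1]\to\mathbb R_+$ with integral one (Acerbi, 2002). With $\Phi$ the standard normal distribution function, define
$$\rho_\phi(Z)=\int_0^1F_Z^{-1}(u)\phi(u)\,du,\qquad \kappa_\phi=-\int_0^1\Phi^{-1}(u)\phi(u)\,du\ge0 .$$
The static value of a policy is $J_\phi(\pi)=\rho_\phi(G^\pi)$. Its risk premium is $M_\pi-J_\phi(\pi)\ge0$.

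### 3.2 Iterative Policies

The iterative advantage of a stationary policy is
$$B^\pi(x,a)=\rho_\phi(G^\pi(x,a))-\mathbb E_{a'\sim\pi(\cdot\mid x)}\,\rho_\phi(G^\pi(x,a')).$$
A stationary policy is *greedy* for $\pi$ if, at every state, it is concentrated on maximizers of $B^\pi(x,\cdot)$. A policy that is greedy for itself is an **iterative policy** for $\phi$. Such policies exist when $\mathcal X$ is finite, $\mathcal A$ is compact and the kernel is weakly continuous, by the Kakutani–Fan–Glicksberg theorem.

Critics are exact throughout. Theorems 4.1 and 4.2 and Corollary 4.3 also hold, with the same proofs, for state-dependent action sets. This covers offline actors restricted to actions supported by the data.

### 3.3 Mixing and Noise

**Assumption 1.** There are an integer $\tau\ge1$ and constants $\eta\in(0,1)$ and $\sigma_0>0$ such that:

1. For any two Markov policies and any two starting states, the laws of $X_\tau$ are within total variation distance $1-\eta$.
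2. Every stationary policy satisfies $\sigma_\pi^2\ge\sigma_0^2/\delta$.

The second condition holds, for example, if $\operatorname{Var}(R\mid x,a,X')\ge2\sigma_0^2$.

Assumption 1 is in force unless stated otherwise. The constants $C,c>0$ and those in $O(\cdot)$ depend only on the constants in the assumptions and on upper bounds for the spectra. All results hold for $\delta$ below a threshold with the same dependence. In particular, the MDP may vary with $\gamma$.

## 4 Method

We first determine how the iterative critic compares actions, and then sum these comparisons along trajectories. For orientation, returns have scale $\delta^{-1}$ and risk premiums have scale $\delta^{-1/2}$.

### 4.1 The Iterative Critic

For two actions, or two action distributions, define
$$\Delta_x(a,a')=\sup_{|z|\le1,\ \|f\|_\infty\le1}\left|\mathbb E[e^{zR}f(X')\mid x,a]-\mathbb E[e^{zR}f(X')\mid x,a']\right|\le2e,$$
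where $z$ and $f$ are complex. The following theorem is proved in Appendix A.

**Theorem 4.1.** *Every stationary policy satisfies $J_\phi(\pi)=M_\pi-\kappa_\phi\sigma_\pi+O(1)$. Moreover, for all $x,a,a'$,*
$$\begin{aligned}\rho_\phi(G^\pi(x,a))-\rho_\phi(G^\pi(x,a'))={}&Q^\pi(x,a)-Q^\pi(x,a')\\&-\frac{\kappa_\phi}{2\sigma_\pi}\big(U^\pi(x,a)-U^\pi(x,a')\big)\\&+O\big(\delta\ell\,\Delta_x(a,a')+e^{-c/\delta}\big),\end{aligned}$$
*and $|U^\pi(x,a)-U^\pi(x,a')|\le C\Delta_x(a,a')$.*

At this precision, the iterative rule sees the spectrum only through the single number $\kappa_\phi$.

### 4.2 The Objective of the Iterative Rule

Define the static objective with doubled risk premium,
$$\Psi_\phi(\pi)=2J_\phi(\pi)-M_\pi .$$
The next theorem and its corollary are proved in Appendix B.

**Theorem 4.2.** *For stationary policies $\pi,\pi'$, let*
$$\beta=\mathbb E_{x\sim d^{\pi'}}\big[\mathbb E_{a\sim\pi'}|B^\pi(x,a)|+\mathbb E_{a\sim\pi}|B^\pi(x,a)|\big].$$
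*Then*
$$\Psi_\phi(\pi')-\Psi_\phi(\pi)=\frac{\mathbb E_{d^{\pi'},\pi'}[B^\pi]+O(\sqrt\delta\,\ell\,\beta)}{\delta}+\kappa_\phi\frac{(\sigma_{\pi'}-\sigma_\pi)^2}{\sigma_\pi}+O(\ell).$$

The two policies need not be close. The first error is a vanishing fraction of the size of the advantages. The second is logarithmic, against a risk premium of order $\delta^{-1/2}$.

**Corollary 4.3.**

1. *Let $\pi_{n+1}$ be greedy for $\pi_n$, and set $\operatorname{Gap}_n=\mathbb E_{x\sim d^{\pi_{n+1}}}\max_aB^{\pi_n}(x,a)$. Then*
$$\Psi_\phi(\pi_{n+1})\ge\Psi_\phi(\pi_n)+\frac{\operatorname{Gap}_n}{2\delta}-C\ell,\qquad \frac1N\sum_{n<N}\operatorname{Gap}_n\le\frac6N+C\delta\ell .$$
*If $\pi_n$ maximizes $\Psi_\phi$ among stationary policies, then $\operatorname{Gap}_n\le C\delta\ell$.*

2. *If $\pi$ is an iterative policy, every stationary $\pi'$ satisfies*
$$\Psi_\phi(\pi')\le\Psi_\phi(\pi)+\kappa_\phi(\sigma_{\pi'}-\sigma_\pi)^2/\sigma_\pi+C\ell .$$

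3. *The static value of an iterative policy is within $C\delta^{-1/2}$ of the optimum over all history-dependent policies.*

Part 1 gives an error floor of $\delta\ell$, below the scale $\sqrt\delta$ at which risk affects decisions. Part 2 is a first-order optimality condition for $\Psi_\phi$. Part 3 shows that the cost of excess caution stays on the scale of the risk premium.

Theorem 4.2 also tells us how to correct the objective. For the spectrum $\psi=(1+\phi)/2$, we have exactly $\Psi_\psi=J_\phi$. Parts 1 and 2, applied to $\psi$, therefore give guarantees for the intended objective $J_\phi$ under the following algorithm.

> **Algorithm 1: Iterative policy improvement with the halved risk premium**
>
> **Input:** a spectrum $\phi$ and a stationary policy $\pi_0$. For $n=0,1,\dots$:
>
> **Step 1 (critic).** Evaluate $G^{\pi_n}(x,a)$ on the original state space.
>
> **Step 2 (actor).** Choose $\pi_{n+1}(x)\in\arg\max_a\left\{\tfrac12\mathbb E[G^{\pi_n}(x,a)]+\tfrac12\rho_\phi(G^{\pi_n}(x,a))\right\}$.

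For a CVaR objective, the actor should thus use Mean-CVaR with equal weights.

### 4.3 Risk-sensitive Policies with Continuous Actions

Let $\pi^*$ be a deterministic risk-neutral optimal policy, with actions $a^*(x)$ and stationary distribution $\nu^*$. A star marks the quantities of this policy.

**Assumption 2.** The action set is a compact convex subset of a Euclidean space, and there are $L,c_0>0$ such that:

1. For $|z|\le1$ and $\|f\|_\infty\le1$, the map $a\mapsto\mathbb E[e^{zR}f(X')\mid x,a]$ is $C^3$, with its first three derivatives bounded in norm by $L$.
2. The ball of radius $c_0$ around $a^*(x)$ lies in $\mathcal A$, and $V^*(x)-Q^*(x,a)\ge c_0|a-a^*(x)|^2$ for all $x,a$.

Define
$$H(x)=-\nabla_a^2Q^*(x,a^*(x)),\qquad k(x)=\tfrac12\nabla_aU^*(x,a^*(x)),\qquad \Gamma=\frac{\mathbb E_{\nu^*}[k^\top H^{-1}k]}{2\delta\sigma_*^2}.$$
The number $\Gamma$ is bounded and does not depend on a spectrum. It is positive unless $k=0$ holds $\nu^*$-almost everywhere. The following theorem is proved in Appendix C.

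**Theorem 4.4.** *Under Assumptions 1 and 2, let $\pi$ be any iterative policy for a spectrum $\psi$, and let $\phi$ be any spectrum.*

*(a) The actions of $\pi$ almost surely satisfy*
$$a=a^*(x)-\frac{\kappa_\psi}{\sigma_*}H(x)^{-1}k(x)+O(\delta\ell).$$
*Its mean and static value satisfy*
$$M_\pi-M_*=-\Gamma\kappa_\psi^2+O(\sqrt\delta\,\ell),$$
$$J_\phi(\pi)-J_\phi(\pi^*)=\Gamma\kappa_\psi(\kappa_\phi-\kappa_\psi)+O(\sqrt\delta\,\ell).$$

*(b) Suppose also that $\mathcal X$ is finite and $d^{\pi'}(x)\ge c_0$ for all states and stationary policies $\pi'$. Then*
$$\sup_{\pi'\text{ stationary}}J_\phi(\pi')-J_\phi(\pi^*)=\tfrac14\Gamma\kappa_\phi^2+O(\sqrt\delta\,\ell).$$

*(c) There is a deterministic policy $\tilde\pi$, depending only on $(X_t,\gamma^t)$ and chosen independently of $\phi$, with*
$$J_\phi(\tilde\pi)-J_\phi(\pi)=\tfrac14\Gamma\kappa_\psi^2+O(\sqrt\delta\,\ell).$$

The usual choice is $\psi=\phi$, and Algorithm 1 has $\kappa_\psi=\kappa_\phi/2$. Up to vanishing errors, their fixed points compare with the risk-neutral policy as follows.

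| Policy | Change in mean | Change in static value |
|---|---|---|
| Iterative policy for $\phi$ | $-\Gamma\kappa_\phi^2$ | $0$ |
| Fixed point of Algorithm 1 | $-\Gamma\kappa_\phi^2/4$ | $+\Gamma\kappa_\phi^2/4$ |

The static value is locally a concave quadratic function of the action. The iterative rule travels twice the distance to its peak and arrives at the height from which it started.

In the setting of part (b), the corrected rule is asymptotically optimal among stationary policies. Part (c) shows that the extended state remains useful. If $\Gamma\kappa_\psi^2$ stays bounded away from zero, its discount coordinate alone gives one policy that asymptotically improves on $\pi$ under every spectrum.

## 5 Examples

Fix $\phi\not\equiv1$, write $\kappa=\kappa_\phi>0$, and let $W=\pm1$ be a fair sign, drawn independently at each use.

### 5.1 Two Actions

Consider one state with rewards $\frac12+\frac W4$ for a risky action and $\frac12-h+\frac W8$ for a safe action, where $h=\frac5{32}\kappa\sqrt{\delta/2}$. Every stationary policy has $\sigma_\pi\le\frac14(1-\gamma^2)^{-1/2}$.

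By Theorem 4.1, the iterative critic prefers the safe action by at least $\frac1{32}\kappa\sqrt{\delta/2}-O(\delta\ell)>0$. Playing safe is therefore the unique iterative policy. However,
$$J_\phi(\text{risky})-J_\phi(\text{safe})=\frac{\kappa}{32\sqrt{2\delta}}+O(1).$$
The iterative policy is worse than the risk-neutral policy under its own risk measure, by one eighth of the latter's risk premium. The order in Corollary 4.3(3) is thus sharp.

### 5.2 Continuous Exposure

Take one state, $a\in[-1,1]$ and $R=\frac12-\frac{a^2}{16}+\frac{2+a}{16}W$. Both assumptions hold, with $H=1/8$, $k=1/128$ and $\Gamma\to1/32$.

The iterative action is $-\kappa\sqrt{\delta/2}+O(\delta\ell)$, and its static gain tends to zero. Half of that action gains $\kappa^2/128$ in the limit.

### 5.3 Removing Noise or Mixing

Neither part of Assumption 1 can be dropped from Corollary 4.3(3). We use repeated gambles in the spirit of Samuelson (1963). Let $p=-\rho_\phi(W)\in(0,1]$ and $Y=W+p/2$, so that $\rho_\phi(Y)<0<\mathbb E[Y]$.

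*Without noise.* Offer the rewards $\frac12$ and $\frac12+\frac Y4$ in a single state. Always taking the constant reward is an iterative policy, and it loses order $1/\delta$ in static value.

*Without mixing.* By the law of large numbers, fix $n$ with $\rho_\phi(Y_1+\dots+Y_n)>0$. Offer these $n$ gambles in succession with zero reward, and record the accepted total $y$ in the state. Afterwards, pay $\frac12+\frac y{8n}+\frac W8$ at every step. The last term changes each risk value by $O(\delta^{-1/2})$. For small $\delta$, backward induction shows that every iterative policy declines every gamble. Accepting all of them is better by order $1/\delta$.

### 5.4 Discussion

The doubling is substantial at common risk levels. For $\operatorname{CVaR}_{0.2}$ we have $\kappa\approx1.40$, and twice this value is approximately the coefficient of $\operatorname{CVaR}_{0.007}$.

Our results agree qualitatively with the loss of expected return observed by Moghimi and Ku (2025), although their episodic benchmarks are outside our assumptions. We do not treat finite horizons, unbounded spectra, actor regularization or critic estimation error.

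## 6 Conclusion

In mixing, noisy MDPs with long horizons, iterative risk-sensitive control has an identifiable objective: it charges the static risk premium twice. For smooth continuous actions, this eliminates its static gain over risk-neutral control in the limit. Giving equal weight to the expectation and the risk measure restores the intended objective for stationary policies, using the same critic.

## Appendix A. Proof of Theorem 4.1

Write $\operatorname{osc}f=\sup_{x,y}|f(x)-f(y)|$, let $\|\cdot\|$ denote the supremum norm and its operator norm, and set
$$\mathcal E(Z)=\rho_\phi(Z)-\mathbb E[Z]+\kappa_\phi\sqrt{\operatorname{Var}Z}.$$

Let $(Z_\varepsilon)_{\varepsilon\in[0,1]}$ be bounded random variables with means $M$, variances $v$ and characteristic functions $\chi$, all depending on $\varepsilon$. We call this family *regular with speed $D$* if the following conditions hold.

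- **(R1)** On a disc $|z|<r$ of constant radius, $\mathbb Ee^{zZ_\varepsilon}=e^{\Lambda_\varepsilon(z)}$ with $\Lambda_\varepsilon(0)=0$. Both $\Lambda_\varepsilon$ and $\partial_\varepsilon\Lambda_\varepsilon$ are jointly continuous and holomorphic in $z$, with $|\Lambda_\varepsilon|\le C/\delta$ and $|\partial_\varepsilon\Lambda_\varepsilon|\le D$.
- **(R2)** $v\ge c/\delta$.
- **(R3)** For each $w>0$ there is a constant $c_w>0$ with $|\chi(\omega)|\le Ce^{-c_w/\delta}$ for all $|\omega|\ge w$.

Cauchy's estimates give $v=O(1/\delta)$ and $\Lambda_\varepsilon(i\omega)=i\omega M-\omega^2v/2+O(|\omega|^3/\delta)$. Thus (R1) and (R2) alone provide a constant $w_0\in(0,r/2)$ such that, for $|\omega|\le w_0$,
$$|\chi(\omega)|\le e^{-c\omega^2/\delta},\qquad \big|\chi(\omega)-e^{i\omega M-\omega^2v/2}\big|\le C\delta^{-1}|\omega|^3e^{-c\omega^2/\delta}.\tag{1}$$

**Lemma 1 (Cancellation of the non-Gaussian error).** *A regular family satisfies*
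$$\mathcal E(Z_0)=O(1),\qquad \mathcal E(Z_1)-\mathcal E(Z_0)=O(D\delta\ell+e^{-c/\delta}).$$

*Proof.* Write $\phi(u)=\mu([u,1])$ for a measure $\mu$ on $(0,1]$ of mass at most $\phi(0)$. Set $T_\alpha(Z)=\int_0^\alpha F_Z^{-1}$ and $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Fubini's theorem gives
$$\mathcal E(Z_\varepsilon)=\int\big(T_\alpha(Z_\varepsilon)-\alpha M+I(\alpha)\sqrt v\big)\,\mu(d\alpha).$$
The integrand vanishes at $\alpha=1$. It suffices to prove both bounds for the integrand, uniformly in $\alpha\in(0,1)$.

We use the formula $T_\alpha(Z)=\max_q\{\alpha q-S(q)\}$, where $S(q)=\mathbb E(q-Z)^+$ (Rockafellar and Uryasev, 2002). The identity $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos\omega y)\omega^{-2}d\omega$ gives
$$S(q)=\frac{q-M}2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\operatorname{Re}(e^{-i\omega q}\chi(\omega))}{\omega^2}\,d\omega.\tag{2}$$
By (1) and (R3), $S$ is uniformly within $O(1)$ of its counterpart for $N(M,v)$. That Gaussian has $T_\alpha=\alpha M-I(\alpha)\sqrt v$, which proves the first bound.

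For the second bound, define $\tilde S$ by replacing $\chi$ with $\chi\mathbf 1_{[-w_0,w_0]}$ in (2). Let $\tilde T(\varepsilon)=\max_q\{\alpha q-\tilde S(q)\}$. By (R3), both $\|S-\tilde S\|$ and $|T_\alpha-\tilde T|$ are $O(e^{-c/\delta})$. The maximum is attained, since its objective tends to $-\infty$ as $|q|\to\infty$.

Put $y=(q-M)/\sqrt v$. Fourier inversion for the Gaussian and (1) give, uniformly in $q$,
$$\tilde F(q):=\partial_q\tilde S=\frac12-\frac1{2\pi}\int_{-w_0}^{w_0}\frac{\operatorname{Im}(e^{-i\omega q}\chi)}{\omega}\,d\omega=\Phi(y)+O(\sqrt\delta),$$
$$\tilde f(q):=\frac1{2\pi}\int_{-w_0}^{w_0}\operatorname{Re}(e^{-i\omega q}\chi)\,d\omega=\frac{\Phi'(y)}{\sqrt v}+O(\delta).$$

Let a dot denote $\partial_\varepsilon$. By (R1), $|\dot M|+|\dot v|\le CD$ and
$$\dot\chi=\chi\cdot\big(i\omega\dot M-\omega^2\dot v/2+O(D|\omega|^3)\big)\qquad(|\omega|\le w_0).$$
Differentiating $\tilde S$ and using $\int|\omega|e^{-c\omega^2/\delta}d\omega=O(\delta)$, we obtain
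$$-\partial_\varepsilon\tilde S(q)=\dot M\tilde F(q)-\tfrac12\dot v\tilde f(q)+O(D\delta).\tag{3}$$

The right side is bounded uniformly in $q$ and $\varepsilon$, so $\tilde T$ is Lipschitz. At each interior point where $\tilde T$ is differentiable, its derivative equals (3) at any maximizer $q$. At such a maximizer, $\tilde F(q)=\alpha$ **exactly**, so the first term of (3) has no approximation error.

We also have $\Phi(y)=\alpha+O(\sqrt\delta)$. Concavity and symmetry of $I$ give $|I(u)-I(u')|\le I(|u-u'|)$, and $I(t)\le Ct\sqrt{\log(1/t)}$ for $t\le1/2$. Hence $\Phi'(y)=I(\alpha)+O(\sqrt\delta\,\ell)$. For almost every $\varepsilon$, therefore,
$$\tilde T'(\varepsilon)=\alpha\dot M-I(\alpha)\frac{\dot v}{2\sqrt v}+O(D\delta\ell).$$
Integration over $\varepsilon$ completes the proof. ∎

**Lemma 2 (Regularity of returns).** *There is a constant $\Delta_0>0$ with the following property. Let $\pi$ be stationary and $\pi'$ Markov, and let $0<\Delta\le\Delta_0$ satisfy*
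$$\sup_{t,x}\Delta_x\big(\pi(\cdot\mid x),\pi'_t(\cdot\mid x)\big)\le\Delta .$$
*The returns $Z_\varepsilon$ of the policies with decision rules $(1-\varepsilon)\pi+\varepsilon\pi'_t$ are regular with speed $C\Delta/\delta$.*

*In addition, $m_z(x)=\mathbb Ee^{zG^\pi(x)}$ satisfies $|m_z(x)e^{-\Lambda_0(z)}-1|\le C|z|$ for $|z|<r$, and $m_{i\omega}(x)$ satisfies (R3) uniformly in $x$.*

*Proof.* For a decision rule $p$, let $P_z^pf(x)=\mathbb E[e^{zR}f(X')\mid x,\ a\sim p]$. Let $r\le1$ be a constant chosen below. For complex $|\varepsilon|<r/\Delta$, define
$$P_{t,z}=P_z^\pi+\varepsilon(P_z^{\pi'_t}-P_z^\pi).$$
Then $P_{t,0}1=1$, $\|P_{t,0}-P_0^\pi\|\le r$, and $\|P_{t,z}\|\le4$ for $|z|\le1$. The Schwarz lemma gives $\|P_{t,z}-P_{t,0}\|\le8|z|$.

Fix $|z|<r$, put $z_j=\gamma^{j\tau}z$, and group the operators into blocks
$$\mathcal T_j=P_{j\tau,z_j}P_{j\tau+1,\gamma z_j}\cdots P_{j\tau+\tau-1,\gamma^{\tau-1}z_j}.$$
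For $\|f\|\le1$ and a constant $C_0=C_0(\tau)$,
$$\|\mathcal T_j(1+f)-1-(P_0^\pi)^\tau f\|\le C_0(|z_j|+r\|f\|).$$
Mixing gives $\operatorname{osc}((P_0^\pi)^\tau f)\le(1-\eta)\operatorname{osc}f$.

Set $K=4C_0/\eta$, and suppose that $\xi_0(f)=0$ and $\operatorname{osc}f\le K|z_j|$. Then $\|f\|\le K|z_j|$, and $\lambda_j:=\xi_0(\mathcal T_j(1+f))=1+O(|z_j|)$. For sufficiently small $r$, we can write $\mathcal T_j(1+f)=\lambda_j(1+\tilde f)$, with $\xi_0(\tilde f)=0$ and
$$\operatorname{osc}\tilde f\le\frac{1-\eta/2+2C_0r}{|\lambda_j|}K|z_j|\le K|z_j| .$$
Start with $f=0$ and apply this step for $j=n-1,\dots,0$. We obtain
$$\mathcal T_0\cdots\mathcal T_{n-1}1=e^{\Lambda^{(n)}}(1+f^{(n)}),\qquad\|f^{(n)}\|\le K|z|.$$
Here $\Lambda^{(n)}=\sum_j\operatorname{Log}\lambda_j$ is holomorphic in $(z,\varepsilon)$ and bounded by $C\sum_j|z_j|\le C|z|/\delta$.

By Montel's theorem, a subsequence converges locally uniformly to a holomorphic $\Lambda_\varepsilon(z)$. For $\varepsilon\in[0,1]$, the operator product is the moment generating function of a truncated return. Passing to the limit gives
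$$\mathbb Ee^{zZ_\varepsilon}=e^{\Lambda_\varepsilon(z)},\qquad\big|\mathbb E[e^{zZ_\varepsilon}\mid X_0=x]\,e^{-\Lambda_\varepsilon(z)}-1\big|\le K|z|.\tag{4}$$

If $\Delta_0\le r/2$, Cauchy's estimate in $\varepsilon$ gives $|\partial_\varepsilon\Lambda_\varepsilon|\le C\Delta/\delta$ on $[0,1]$. This proves (R1). It also gives $|\dot v|\le C\Delta/\delta$, so (R2) follows from Assumption 1 when $\Delta_0$ is small.

For (R3), we may assume $w\le w_0$ and $\gamma\ge1/2$. Given $|\omega|\ge w$, choose $t\ge0$ with $\gamma^t|\omega|\in[w/2,w]$. Condition on the first $t$ transitions. The remaining return is $\gamma^t$ times the return of the time-shifted policy, to which (1) and (4) also apply. Hence
$$\big|\mathbb E[e^{i\omega Z_\varepsilon}\mid X_0=x]\big|\le Ce^{-cw^2/\delta}.$$
This proves (R3) from every starting state. ∎

*Proof of Theorem 4.1.* Lemmas 1 and 2 with $\pi'=\pi$ give the first assertion.

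For the remaining assertions, let $Z_\varepsilon$ have the mixture law with weights $1-\varepsilon$ on $G^\pi(x,a')$ and $\varepsilon$ on $G^\pi(x,a)$. Write $\Lambda$ for the function $\Lambda_0$ of Lemma 2, and define
$$n_a(z)=e^{-\Lambda(\gamma z)}\,\mathbb E[e^{zR}m_{\gamma z}(X')\mid x,a].$$
On a disc of constant radius, Lemma 2 gives $|n_a-1|\le1/2$ and $|n_a-n_{a'}|\le C\Delta_x(a,a')$. The cumulant generating function of $Z_\varepsilon$ is
$$\Lambda(\gamma z)+\operatorname{Log}\big((1-\varepsilon)n_{a'}(z)+\varepsilon n_a(z)\big).$$
Thus (R1) holds with $D=C\Delta_x(a,a')$. The variance is $\gamma^2\sigma_\pi^2+O(1)=\sigma_\pi^2+O(1)$, which gives (R2). Condition (R3) follows from $|\chi(\omega)|\le\|m_{i\gamma\omega}\|$.

Since $|\dot v|\le CD$, the variance difference has the asserted bound, and
$$\sqrt{U^\pi(x,a)}-\sqrt{U^\pi(x,a')}=\frac{U^\pi(x,a)-U^\pi(x,a')}{2\sigma_\pi}+O(D\delta^{3/2}).$$
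Lemma 1 now gives the expansion. ∎

## Appendix B. Proofs of Theorem 4.2 and Corollary 4.3

Fix a stationary $\pi$ and omit its superscript. Let $v(x,a)=\operatorname{Var}(R+\gamma V(X')\mid x,a)$. The law of total variance gives
$$U(x,a)=v(x,a)+\gamma^2\mathbb E[U(X')\mid x,a],\qquad U(x)=\mathbb E_{a\sim\pi}[U(x,a)+A(x,a)^2].\tag{5}$$
By mixing, a discounted value function with rewards bounded by $b$ has oscillation $O(b)$. It follows that $\operatorname{osc}V$, $|A|$, $v$, $\operatorname{osc}U$ and $|U(x,a)-U(x)|$ are all $O(1)$. Also, $\sigma_\pi$ is of order $\delta^{-1/2}$.

**Lemma 3 (Differences of moments).** *Along a trajectory of any Markov policy $\pi'$, write $A_t=A(X_t,a_t)$. Then*
$$M_{\pi'}-M_\pi=\sum_t\gamma^t\mathbb E A_t,$$
$$\sigma_{\pi'}^2-\sigma_\pi^2=\sum_t\gamma^{2t}\mathbb E[U(X_t,a_t)-U(X_t)]+O\Big(1+\ell\sum_t\gamma^t\mathbb E|A_t|\Big).$$
*The first identity also holds for history-dependent policies.*

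*Proof.* The variables $\zeta_t=R_t+\gamma V(X_{t+1})-Q(X_t,a_t)$ are bounded martingale differences. Telescoping gives
$$G^{\pi'}=Y+\sum_t\gamma^tA_t,\qquad Y=V(X_0)+\sum_t\gamma^t\zeta_t .$$
Taking expectations proves the first identity. Orthogonality of the $\zeta_t$ and (5) give
$$\operatorname{Var}Y=\operatorname{Var}V(X_0)+\sum_t\gamma^{2t}\mathbb Ev(X_t,a_t)=\sigma_\pi^2+\sum_t\gamma^{2t}\mathbb E[U(X_t,a_t)-U(X_t)].$$
It remains to bound
$$\operatorname{Var}G^{\pi'}-\operatorname{Var}Y=\sum_t\gamma^t\operatorname{Cov}(G^{\pi'}+Y,A_t).$$

Up to a constant, $G^{\pi'}+Y$ is a sum over $s$ of uniformly bounded functions of the $s$-th transition. The covariance of the $s$-th term with $A_t$ is at most $C\mathbb E|A_t|$ in absolute value. By mixing, it is also at most $C(1-\eta)^{|s-t|/\tau}$.

Use the first bound when $|s-t|$ is below a sufficiently large multiple of $\ell$, and the second otherwise. Their sum over $s$ is $O(\ell\,\mathbb E|A_t|+\delta)$. Summing with weights $\gamma^t$ proves the lemma. ∎

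*Proof of Theorem 4.2.* Average Theorem 4.1 over $a'\sim\pi$ and use (5):
$$B(x,a)=A(x,a)-\frac{\kappa_\phi}{2\sigma_\pi}\big(U(x,a)-U(x)+\mathbb E_\pi A(x,\cdot)^2\big)+O(\delta\ell).\tag{6}$$
In particular, $A=B+O(\sqrt\delta)$ and $\mathbb E_\pi A^2\le C\mathbb E_\pi|B|+C\sqrt\delta$.

Under a stationary $\pi'$, the law of $X_t$ converges geometrically. For bounded $f$, therefore,
$$\delta\sum_t\gamma^{2t}\mathbb Ef(X_t,a_t)=\tfrac12\mathbb E_{d^{\pi'},\pi'}[f]+O(\delta\|f\|).$$
Apply this with $f(x,a)=U(x,a)-U(x)$. Lemma 3 and (6) give
$$\delta\Big[M_{\pi'}-M_\pi-\frac{\kappa_\phi}{\sigma_\pi}(\sigma_{\pi'}^2-\sigma_\pi^2)\Big]=\mathbb E_{d^{\pi'},\pi'}[B]+O(\sqrt\delta\,\ell\,\beta+\delta\ell).$$
By Theorem 4.1, $\Psi_\phi=M-2\kappa_\phi\sigma+O(1)$ for both policies. The result follows from
$$-2(\sigma_{\pi'}-\sigma_\pi)=-\frac{\sigma_{\pi'}^2-\sigma_\pi^2}{\sigma_\pi}+\frac{(\sigma_{\pi'}-\sigma_\pi)^2}{\sigma_\pi}.\qquad∎$$

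*Proof of Corollary 4.3.* Since $\mathbb E_\pi B=0$, we have $\mathbb E_\pi|B|\le2\max_aB$ at each state. A greedy step therefore has $\beta\le3\operatorname{Gap}_n$. For small $\delta$, Theorem 4.2 gives the improvement bound, because its quadratic term is nonnegative. The rest of part 1 follows by summation, using $-1/\delta\le\Psi_\phi\le2/\delta$, or from the maximality of $\pi_n$.

For an iterative policy, $B\le0$ everywhere and $B=0$ almost surely under $\pi$. Hence $\beta=-\mathbb E_{d^{\pi'},\pi'}[B]$, and the first term in Theorem 4.2 is nonpositive. This proves part 2.

By (6), an iterative policy also has $A\le C\sqrt\delta$. For any policy $\pi'$, Lemma 3 and Theorem 4.1 give
$$J_\phi(\pi')\le M_{\pi'}\le M_\pi+C\delta^{-1/2}\le J_\phi(\pi)+C'\delta^{-1/2}.\qquad∎$$

## Appendix C. Proof of Theorem 4.4

Write $u=a-a^*(x)$ and $g(x,a)=V^*(x)-Q^*(x,a)$.

By Assumption 2 and Cauchy's formula in $z$, the maps $a\mapsto\mathbb E[R^jf(X')\mid x,a]$, for $j=0,1,2$, have three derivatives bounded by $C\|f\|$. Subtracting constants from $V^*$ and $U^*$ shows that $Q^*(x,\cdot)$ and $U^*(x,\cdot)$ have three bounded derivatives. In particular, $H\succeq2c_0\,\mathrm{Id}$ and
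$$\Delta_x(a,a')\le L|a-a'|,\qquad c_0|u|^2\le g\le C|u|^2,\qquad g=\tfrac12u^\top Hu+O(|u|^3),$$
$$U^*(x,a)-U^*(x)=2k^\top u+O(|u|^2).$$

**Lemma 4 (Static value near the risk-neutral policy).** *Suppose a Markov policy $\pi'$ satisfies $\mathbb E_{a\sim\pi'_t(\cdot\mid x)}|u|^2=O(\delta)$ uniformly in $t,x$. Let $\mathbb E_t$ average over $x\sim\nu^*$ and $a\sim\pi'_t(\cdot\mid x)$. Then $\sigma_{\pi'}=\sigma_*+O(1)$ and*
$$M_{\pi'}-M_*=-\sum_t\gamma^t\mathbb E_t[g]+O(\sqrt\delta),$$
$$J_\phi(\pi')-J_\phi(\pi^*)=-\sum_t\mathbb E_t\Big[\gamma^tg+\gamma^{2t}\frac{\kappa_\phi}{\sigma_*}k^\top u\Big]+O(\sqrt\delta\,\ell).\tag{7}$$

*Proof.* The one-step kernels of $\pi'$ and $\pi^*$ differ by $O(\sqrt\delta)$. By telescoping and mixing, the law of $X_t$ under $\pi'$ is within $O(\sqrt\delta+(1-\eta)^{t/\tau})$ of $\nu^*$ in total variation.

Apply Lemma 3 with reference policy $\pi^*$, whose advantage is $-g$. At each state, the action averages of $g$ and $|k^\top u|$ are $O(\delta)$ and $O(\sqrt\delta)$, respectively. We obtain the formula for the mean and
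$$\sigma_{\pi'}^2-\sigma_*^2=2\sum_t\gamma^{2t}\mathbb E_t[k^\top u]+O(\ell)=O(\delta^{-1/2}).$$
It follows that $\sigma_{\pi'}-\sigma_*=O(1)$ and
$$\sigma_{\pi'}-\sigma_*=\sigma_*^{-1}\sum_t\gamma^{2t}\mathbb E_t[k^\top u]+O(\sqrt\delta\,\ell).$$
Finally, Lemmas 1 and 2 with $\Delta=C\sqrt\delta$ give $\mathcal E(G^{\pi'})-\mathcal E(G^{\pi^*})=O(\sqrt\delta\,\ell)$. These estimates prove (7). ∎

*Proof of part (a).* Put $s_x(a)=\rho_\psi(G^\pi(x,a))$ and $\mathcal W=V^*-V^\pi$. Let $P^\pi$ denote the state transition operator.

**Step 1: the actions are within $O(\sqrt\delta)$ of $a^*$.** Since $A^\pi\le C\sqrt\delta$ and $g\ge0$,
$$\gamma P^\pi\mathcal W\le\mathcal W\le C\sqrt\delta+\gamma P^{\pi^*}\mathcal W.$$
Iterate both inequalities $\tau$ times. Mixing gives $\operatorname{osc}\mathcal W\le C\tau\sqrt\delta+(1-\eta)\operatorname{osc}\mathcal W$, so $\operatorname{osc}\mathcal W=O(\sqrt\delta)$. Consequently, $Q^\pi-Q^*$ is $O(\sqrt\delta)$-Lipschitz in the action.

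For any maximizer $a$ of $s_x$, Theorem 4.1 now gives
$$0\ge s_x(a^*(x))-s_x(a)\ge c_0|u|^2-C\sqrt\delta\,|u|-Ce^{-c/\delta}.$$
Thus $|u|=O(\sqrt\delta)$.

**Step 2: the critic can be expressed through $\pi^*$.** The function $\mathcal W$ is the value of $\pi$ for the reward $g$. This reward is $O(\delta)$ on the actions of $\pi$, so in fact $\operatorname{osc}\mathcal W=O(\delta)$.

It follows that $Q^\pi-Q^*$ is $O(\delta)$-Lipschitz in the action. The difference $v^\pi-v^*$ is $O(\delta)$ and $O(\delta)$-Lipschitz. Also, $A^\pi=O(\delta)$ on the actions of $\pi$.

By (5), the state function $U^\pi-U^*$ is the $\gamma^2$-discounted value of $\pi$ for the reward
$$v^\pi-v^*+(A^\pi)^2+U^*(x,a)-U^*(x).$$
This reward is $O(\sqrt\delta)$ on the actions of $\pi$. Hence $\operatorname{osc}(U^\pi-U^*)=O(\sqrt\delta)$, and $U^\pi(x,\cdot)-U^*(x,\cdot)$ is $O(\sqrt\delta)$-Lipschitz. Lemma 4 also gives $\sigma_\pi^{-1}=\sigma_*^{-1}+O(\delta)$.

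Set $\theta=\kappa_\psi/\sigma_*$ and $\Xi(a)=Q^*(x,a)-\frac\theta2U^*(x,a)$. Substituting these estimates into Theorem 4.1 yields
$$s_x(a)-s_x(a')=\Xi(a)-\Xi(a')+O(\delta\ell\,|a-a'|+e^{-c/\delta}).\tag{8}$$

**Step 3: locating the maximizers.** Let $\hat a=a^*(x)-\theta H^{-1}k$. Taylor's theorem gives $\nabla\Xi(\hat a)=O(\delta)$. On a ball of radius $C\sqrt\delta$ around $a^*(x)$, we have $\nabla^2\Xi\preceq-c_0\,\mathrm{Id}$. By Step 1 and (8), every maximizer $a$ of $s_x$ satisfies
$$0\le s_x(a)-s_x(\hat a)\le C\delta\ell\,|a-\hat a|-\tfrac{c_0}2|a-\hat a|^2+Ce^{-c/\delta}.$$
Hence $a=\hat a+O(\delta\ell)$. On these actions,
$$g=\tfrac12\theta^2k^\top H^{-1}k+O(\delta^{3/2}\ell),\qquad k^\top u=-\theta k^\top H^{-1}k+O(\delta\ell).$$
Insert these expressions into Lemma 4, using $\sum_t\gamma^t=1/\delta$ and $\sum_t\gamma^{2t}=1/(2\delta)+O(1)$. This gives both value formulas. ∎

*Proof of part (b).* It suffices to consider stationary policies $\pi'$ with $J_\phi(\pi')\ge J_\phi(\pi^*)$. Put $b^2=\mathbb E_{d^{\pi'},\pi'}|u|^2$. Lemma 3 gives
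$$M_{\pi'}-M_*\le-c_0b^2/\delta,\qquad|\sigma_{\pi'}^2-\sigma_*^2|\le C(1+b/\delta+\ell b^2/\delta).$$
By the first assertion of Theorem 4.1,
$$c_0b^2/\delta\le C\big(1+b/\sqrt\delta+\ell b^2/\sqrt\delta\big).$$
Therefore $b^2=O(\delta)$. Since $d^{\pi'}(x)\ge c_0$, the hypothesis of Lemma 4 holds.

With $\theta'=\kappa_\phi/((1+\gamma)\sigma_*)$, equation (7) reads
$$J_\phi(\pi')-J_\phi(\pi^*)=-\delta^{-1}\mathbb E_{\nu^*,\pi'}[g+\theta'k^\top u]+O(\sqrt\delta\,\ell).$$
The integrand is nonnegative outside a ball of radius $C\sqrt\delta$. Taylor's theorem inside that ball shows that its minimum is $-\frac12\theta'^2k^\top H^{-1}k+O(\delta^{3/2})$. The gain is thus at most
$$\frac{\Gamma\kappa_\phi^2}{(1+\gamma)^2}+O(\sqrt\delta\,\ell)=\tfrac14\Gamma\kappa_\phi^2+O(\sqrt\delta\,\ell).$$
By (7), the stationary policy $u=-\theta'H^{-1}k$ attains this value up to the stated error. ∎

*Proof of part (c).* Define $\tilde\pi$ by
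$$u_t=-\frac{3\kappa_\psi}{2\sigma_*}\,\gamma^tH(x)^{-1}k(x).$$
Since $\sum_t\gamma^{3t}=1/(3\delta)+O(1)$, equation (7) gives
$$J_\phi(\tilde\pi)-J_\phi(\pi^*)=\Gamma\kappa_\phi\kappa_\psi-\tfrac34\Gamma\kappa_\psi^2+O(\sqrt\delta\,\ell).$$
Subtracting the formula in part (a) completes the proof. ∎
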